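# ADMISSIBLE UNBIASED ESTIMATES FOR QUADRATIC LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The question studied here is when an unbiased estimate is admissible. The decision theory needed is no more than that used by Girshick and Savage [8], whose paper suggests the question.

Let the distribution of $x$ depend on a real parameter $\tau$. Let $\delta(x)$ have mean $\theta(\tau)$ and finite variance $V(\tau)$ for every $\tau$. We regard $\delta$ as an estimate of $\theta$, the loss from the decision $d$ being

$$\lambda(\tau)\,[d-\theta(\tau)]^2,\qquad \lambda(\tau)>0. \tag{1.1}$$

Admissibility does not depend on $\lambda$. An admissible $\delta$ is also minimax for $\lambda=1/V$, since its risk is then constant.

Two contrasting facts appear in [8]. By a theorem of Blackwell, a Bayes estimate with positive risk and integrable $\lambda$ is biased. Yet in an exponential family whose natural range is the whole line, the unbiased estimate $x$ is admissible, and it can be Bayes when $\lambda$ is not integrable. One would like to know which other estimates share this property.

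Later work gives sufficient conditions for the admissibility of linear or generalized Bayes estimates [12], [7], [4], [18], and exact criteria when the estimand is a normal or Poisson mean [2], [11]. Another line of work seeks improper priors whose posterior means are unbiased, either asymptotically [9], [20] or exactly [1], [15]. We know of no earlier description of the admissible unbiased estimates in which the estimand is left free. The description obtained here has three parts.

The first (section 3) is that in any totally positive family, *every admissible unbiased estimate is a monotone function of the observation*. For a monotone estimand, the theory of Karlin and Rubin [14] leads one to expect this. The new point is that the estimand itself is forced to be monotone.

The second (section 4) concerns exponential families with open natural range. If $V\le C(1+|\theta|)$, and in particular if the variance is bounded, *an unbiased estimate is admissible if and only if it is monotone and formal Bayes*. If the variance may grow faster, but satisfies a doubling condition, exactly one further requirement appears: $\int d\theta/V$ must diverge at each infinite end of the range of $\theta$. For $\delta=x$ this integral is $\int d\tau$, and the requirement is that of [8].

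The third (section 5) produces these estimates. *For every formal prior that is improper at both ends, there is exactly one increasing estimand, up to origin and scale, whose posterior mean is unbiased.* Apart from two-valued ones, all the admissible estimates just described arise in this way. The observation $x$ corresponds to the prior $d\tau$.

For unbounded estimates whose variance grows both rapidly and irregularly, we obtain necessary conditions and sufficient conditions, but no exact criterion.

## 2. A property of admissible unbiased estimates

Let $x$ be real, with strictly positive densities $p_\tau(x)$, $\tau\in T$, with respect to a $\sigma$-finite measure $\psi$. Statements about $x$ are understood to hold almost everywhere. The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

The gain from replacing $\delta$ by $\delta-g$ is

$$\Delta_\tau(g)=V(\tau)-E_\tau(\delta-g-\theta)^2=2E_\tau[g(\delta-\theta)]-E_\tau g^2 , \tag{2.1}$$

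taken to be $-\infty$ if $E_\tau g^2=\infty$.

For a finitely supported measure $\pi$ on $T$, put $m(x)=\int p_\tau(x)\,d\pi$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m\,d\psi)$, and define¹

$$Kf(x)=\frac1{m(x)}\int (E_\tau f)\,p_\tau(x)\,d\pi(\tau). \tag{2.2}$$

Since $\langle Kf,f'\rangle=\int E_\tau f\,E_\tau f'\,d\pi$, the operator $K$ is self-adjoint and $0\le K\le I$. Also $K1=1$. Because $\delta$ is unbiased, $K\delta$ is the posterior mean of $\theta$.

**THEOREM 2.1.**² *Fix $\tau_0\in T$ and $\epsilon>0$. Suppose that $\|\delta-K\delta\|\ge\epsilon$ for every finitely supported $\pi$ with $\pi\{\tau_0\}\ge1$. Then some $g$ has $\Delta_\tau(g)\ge0$ for all $\tau$ and $\Delta_{\tau_0}(g)\ge\epsilon^2$.*

PROOF. We have $\int\Delta_\tau(g)\,d\pi=2\langle g,\delta-K\delta\rangle-\|g\|^2$, and the maximum of this is $\|\delta-K\delta\|^2$.

Let $F\ni\tau_0$ be finite, and put $z_{\tau_0}=\epsilon^2$ and $z_\tau=0$ otherwise. The vectors lying coordinatewise below some $(\Delta_\tau(g))_{\tau\in F}$ form a convex set. By the hypothesis and homogeneity in $\pi$, no hyperplane strictly separates this set from $z$.

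Thus for each $\eta>0$ the set of $g$ with $\Delta_\tau(g)\ge z_\tau-\eta$ on $F$ is nonempty. In $L^2(P_{\tau_0})$ this set is convex, bounded and, by Fatou's lemma, closed. It is therefore weakly compact. These sets have the finite intersection property, and any common element is the required $g$. ∎

In particular, an admissible $\delta$ is the limit almost everywhere of posterior means of $\theta$ for finitely supported priors.

¹ This is the sample space form of the Markov operator of Eaton [6].

² This is a version of Stein's necessary condition [22]. The proof is included for completeness.

## 3. Monotonicity of admissible unbiased estimates in the case of totally positive families

The family is *totally positive* if $T$ is a set of real numbers and $\det[p_{\tau_i}(x_j)]\ge0$ whenever $\tau_1<\dots<\tau_r$ and $x_1<\dots<x_r$. Exponential families have this property, as do the noncentral $\chi^2$ and $F$ families [13].

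**THEOREM 3.1.** *In a totally positive family, an admissible unbiased estimate with finite variance is almost everywhere equal to a monotone function of $x$.*

We shall show that a function which is nearly fixed by $K$ is nearly monotone, with constants independent of $\pi$. This is done first for matrices.

Give the indices $1,\dots,n$ positive weights. Let $K$ be a matrix with all minors nonnegative which is self-adjoint for these weights and satisfies $0\le K\le I$. Fix $u$, put $v=Ku$, and let $\epsilon>0$ satisfy $\|u-v\|\le\epsilon$.

Write $\|f\|_A$ for $\|f1_A\|$ and $f^\pm$ for the positive and negative parts of $f$. Write $A<A'$ if every element of $A$ precedes every element of $A'$. Note that

$$\big|\,\|u^\pm\|_A-\|v^\pm\|_A\,\big|\le\epsilon\quad\text{for every }A. \tag{3.1}$$

Each lemma below remains true if the order of the indices or the sign of $u$ is reversed.

**LEMMA 1.** *To each $i$ with $v_i\ne0$ one can assign a set $N(i)$ such that*

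1. *$u$ has the sign of $v_i$ on $N(i)$,*
2. *$|v_i|\le\sum_{j\in N(i)}K_{ij}|u_j|$,*
3. *$N(i)<N(i')$ whenever $i<i'$ and $v_iv_{i'}<0$.*

PROOF. Every square matrix with nonnegative minors is a finite product of nonnegative bidiagonal matrices. This is the Loewner–Whitney factorization, as extended to singular matrices by Cryer [5].

For a bidiagonal matrix, take $N(i)=\{j:K_{ij}>0,\ u_jv_i>0\}$. Parts 1 and 2 are clear. If $i<i'$, no element of $N(i)$ exceeds an element of $N(i')$, and opposite signs exclude a common element. This gives part 3.

If $v=K_1w$ and $w=K_2u$ have assignments $N_1$ and $N_2$, then $N(i)=\bigcup_{j\in N_1(i)}N_2(j)$ has all three properties for $K_1K_2$. ∎

Call $A$ *signed* if $v$ is strictly positive, or strictly negative, throughout $A$. For such a set put $A^*=\bigcup_{i\in A}N(i)$. Then

$$\|v\|_A^2\le\big\langle |v|1_A,\ K(|u|1_{A^*})\big\rangle. \tag{3.2}$$

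If $A$ and $A^*$ are disjoint, we may replace $K$ here by $K-\frac12I$, whose norm is at most $\frac12$. Hence

$$\|u\|_{A^*}\ge2\|v\|_A\qquad\text{if }A\cap A^*=\emptyset. \tag{3.3}$$

**LEMMA 2.** *Let $A_0<A_1$ be signed sets of opposite signs, with $\|v\|_{A_1}>\epsilon$. If $E$ is the part of $A_0^*$ to the right of $A_1$, then $\|u\|_E\le2\epsilon$.*

PROOF. Suppose not. Let $A_2$ be the part of $E$ on which $v$ has the sign of $u$. For $r\ge1$ let $A_{r+2}$ be the part of $A_r^*$ on which $v$ has the sign of $u$. These sets alternate in sign. We claim that for every $r\ge1$,

$$A_{r-1}<A_r<A_{r+1},\qquad A_{r+1}\subset A_{r-1}^*,\qquad \|v\|_{A_r}>\epsilon,\quad \|v\|_{A_{r+1}}>\epsilon.$$

For $r=1$ this follows from (3.1). If it holds for $r$, lemma 1 gives $A_{r-1}^*<A_r^*$, and so $A_r<A_{r+1}<A_r^*$. Then (3.3) and (3.1) give $\|v\|_{A_{r+2}}\ge2\|v\|_{A_r}-\epsilon>\epsilon$, which is the claim for $r+1$.

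We have obtained infinitely many disjoint nonempty sets of indices, which is impossible. ∎

Call an interval $J$ a *negative wall* if $\|v^-\|_J>\epsilon\ge\|v^+\|_J$. Positive walls are defined by exchanging the signs. Fix $0<\gamma\le1$, and say that a set $Z$ *leaks* if $\langle Kf,f\rangle\le(1-\gamma)\|f\|^2$ for every $f$ vanishing off $Z$.

**LEMMA 3.** *If $J<J'$ are negative walls and the interval $Z$ between them leaks, then $\|v^+\|_Z\le5\epsilon/\gamma$.*

PROOF. Put $A=Z\cap\{v>0\}$ and $t=\|v\|_A$. The part of $A^*$ outside $Z$ consists of four pieces: those in $J$, in $J'$, to the left of $J$, and to the right of $J'$. On each piece $u$ has norm at most $2\epsilon$, by (3.1) for the first two and by lemma 2 for the others. Together they have norm at most $4\epsilon$.

On $A^*\cap Z$ the norm of $u$ is at most $t+\epsilon$. By (3.2) and the Schwarz inequality for the form $\langle Kf,f'\rangle$,

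$$t^2\le t\,[(1-\gamma)(t+\epsilon)+4\epsilon].\qquad∎$$

**LEMMA 4.** *Let $L<M<R$ be intervals, and suppose that the set of indices strictly between $\min L$ and $\max R$ leaks. Then*

$$\min\{\|u^-\|_L,\ \|u^+\|_M,\ \|u^-\|_R\}\le8\epsilon/\gamma.$$

PROOF. Otherwise the corresponding three norms of $v$ all exceed $7\epsilon/\gamma$. Take the shortest initial segment of $L$ on which one of $v^+,v^-$ has norm greater than $\epsilon$, and likewise the shortest final segment. Each is a wall.

Suppose both are positive walls. If they overlap, then $\|v^-\|_L\le2\epsilon$. If they do not, lemma 3 with the signs exchanged gives $\|v^-\|_L\le2\epsilon+5\epsilon/\gamma$. Both bounds are impossible, so $L$ contains a negative wall.

For the same reason $R$ contains a negative wall. Lemma 3 now gives $\|v^+\|_M\le5\epsilon/\gamma$, a contradiction. ∎

PROOF OF THEOREM 3.1. Suppose $\delta$ is not almost everywhere monotone, and fix $\tau_0$. Discard those $x$ for which $(x,\delta(x))$ lies outside the support of the distribution of this pair. Discard also any end point of the support of $\psi$ which is not an atom. Only a null set has been removed.

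Among the remaining points there are $x_1<x_2<x_3$ at which, for a suitable constant $y$ and choice of sign, $u=\pm(\delta-y)$ has the signs $-,+,-$. Take small intervals $L<M<R$ about these points, using the point alone when it is an end point of the support. They can be taken inside an interval $[x_*,x^*]$ for which

$$\gamma=\min\{P_{\tau_0}(x\le x_*),\ P_{\tau_0}(x\ge x^*)\}>0.$$

Let $\rho$ be the least of the norms of $u^-1_L$, $u^+1_M$ and $u^-1_R$ in $L^2(P_{\tau_0})$. It is positive.

The family is stochastically increasing, so $P_\tau(x_*<x<x^*)\le1-\gamma$ for every $\tau$. Consequently

$$(E_\tau f)^2\le(1-\gamma)E_\tau f^2\quad\text{if $f$ vanishes off }(x_*,x^*). \tag{3.4}$$

Let $\pi$ be finitely supported with $\pi\{\tau_0\}\ge1$. Partition the line into finitely many intervals so that $L,M,R$ are unions of cells, and omit the null cells. Let $Q$ be the orthogonal projection in $L^2(m\,d\psi)$ on the functions constant on cells.

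The matrix of cell probabilities, indexed by the support of $\pi$ and the cells, has nonnegative minors, because each minor is an integral of determinants $\det[p_{\tau_i}(x_j)]$. The matrix of $QKQ$ is a product of this matrix, its transpose and positive diagonal matrices. Its minors are therefore nonnegative too. By (3.4), lemma 4 applies to $QKQ$ and $Qu$.

Refine the partition so that $Q\to I$ strongly. Since $m\ge p_{\tau_0}$, we obtain

$$\|\delta-K\delta\|=\|u-Ku\|\ge\gamma\rho/8.$$

By theorem 2.1, some estimate is nowhere worse than $\delta$ and is better by at least $(\gamma\rho/8)^2$ at $\tau_0$. ∎

**COROLLARY.** *In an exponential family with natural parameter $\tau$, let $\theta$ be a nonconstant function whose derivative vanishes at some interior point. Then for no sample size does $\theta$ have an admissible unbiased estimate of finite variance.*

PROOF. By the Rao–Blackwell theorem such an estimate is a function $\delta$ of the sum $x$ of the observations, and $x$ again has an exponential family [8, theorem 4.1]. Since $\delta$ is monotone and not constant, $\theta'(\tau)=\operatorname{Cov}_\tau(x,\delta)$ never vanishes. ∎

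## 4. A necessary and sufficient condition for admissibility in exponential families

From now on $p_\tau(x)=e^{\tau x}/\omega(\tau)$, and the natural range $T=(a,b)$ is an open interval, bounded or not. Every $\delta(x)$ of finite variance is then the minimum variance unbiased estimate of its mean.

By theorem 3.1 we may suppose that $\delta$ is nondecreasing and not constant. Let $\alpha$ and $\beta$ be its essential infimum and supremum.

If $b$ is finite, $\int_s^\infty e^{bx}d\psi=\infty$ for every $s$. Whether or not $b$ is finite, every upper half line of positive measure has probability tending to 1 as $\tau\to b$. It follows that $\theta$ increases continuously and strictly from $\theta(a)=\alpha$ to $\theta(b)=\beta$. We write $V(\tau)=v(\theta(\tau))$. Statements about the upper end are transferred to the lower end by changing the signs of $x$, $\tau$ and $\delta$.

Limits of posterior distributions can put mass at the ends of $T$, and the next definition allows for this. A *formal prior* consists of a measure $\pi$ on $[a,b]$ and a partition of the line into intervals $S_-<S<S_+$, possibly empty, subject to the following conventions.

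1. If $b$ is finite, $S_+$ is empty and $p_b(x)=e^{bx}$.
2. If $b=\infty$, $p_b$ is the indicator of the greatest point of $S$. It is zero if there is no such point.
3. The corresponding conventions hold at $a$.
4. The function $m(x)=\int p_\tau(x)\,d\pi$ is finite and positive on $S$.

The posterior $\Pi(\cdot\,|x)$ is $p_\tau(x)\,d\pi/m(x)$ on $S$, the unit mass at $a$ on $S_-$, and the unit mass at $b$ on $S_+$. We call $\delta$ *formal Bayes* if $\delta(x)=\int\theta\,d\Pi(\cdot\,|x)$ for some formal prior, the integral converging absolutely. An ordinary improper prior is the case in which $S$ is the whole line and the ends carry no mass.

Call $v$ *doubling* at an infinite end of $(\alpha,\beta)$ if $v(y')\le Cv(y)$ whenever $y$ is near that end and $\frac12\le y'/y\le2$.

**THEOREM 4.1.** *Let $\delta$ be a nonconstant unbiased estimate with finite variance. If neither $\delta$ nor $-\delta$ is nondecreasing, $\delta$ is inadmissible. For nondecreasing $\delta$ the following hold.*

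*(a) If $v(y)\le C(1+|y|)$, then $\delta$ is admissible if and only if it is formal Bayes.*

*(b) If $v$ is doubling at each infinite end of $(\alpha,\beta)$, then $\delta$ is admissible if and only if it is formal Bayes and $\int dy/v(y)$ diverges at each such end.*

This will follow from theorem 3.1 and the next three theorems.

**THEOREM 4.2.**³ *If $\delta$ is admissible, it is formal Bayes.*

PROOF. By section 2 there are finitely supported priors $\pi_n$ whose posterior means $\delta_n$ converge to $\delta$ on a set $X_0$ of full measure. We may assume that on $X_0$ the function $\delta$ is nondecreasing with values in $[\alpha,\beta]$.

Remove from $X_0$ the points where $\delta=\beta$ if $b=\infty$, and those where $\delta=\alpha$ if $a=-\infty$. Call the remainder $X_1$, and let $S$ be its convex hull.

If $X_1$ has at most one point, then $T$ is the whole line and $\alpha,\beta$ are finite. Suitable masses at $a$ and $b$ then make $\delta$ formal Bayes. Suppose therefore that $X_1$ has at least two points.

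Put $d\nu_n=(1+|\theta|)\,\omega^{-1}d\pi_n$ and $r(y,\tau)=[y-\theta(\tau)]/[1+|\theta(\tau)|]$. The function $r$ extends continuously to $\tau\in[a,b]$, and

$$\int r(\delta_n(x),\tau)\,e^{\tau x}\,d\nu_n=0. \tag{4.1}$$

Take $x_1<x_2$ in $X_1$. For some $A>0$ and all large $n$,

$$\int_{\tau>A}e^{\tau x_2}d\nu_n\le C\int_{\tau\le A}e^{\tau x_2}d\nu_n.$$

This is trivial if $b$ is finite. If $b=\infty$ it follows from (4.1), because $\delta(x_2)<\beta$ makes $r\le-\kappa$ for large $\tau$. Combined with the corresponding inequality for $x_1$ at the lower end, it gives

$$\int\max(e^{\tau x_1},e^{\tau x_2})\,d\nu_n\le C\int\min(e^{\tau x_1},e^{\tau x_2})\,d\nu_n.$$

The ratio of the minimum to the maximum tends to zero as $|\tau|\to\infty$. Hence the left side is at most $C\nu_n(J)$, where $J$ is a compact interval depending on $x_1,x_2$.

Normalize so that $\nu_n(J)=1$ for one fixed pair. The $\nu_n$ are then bounded on compact sets, so $\int e^{\tau x}d\nu_n$ is bounded for every $x\in X_1$. A subsequence converges vaguely on the line to some $\nu\ne0$.

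The measures $e^{\tau x}d\nu_n$ can lose mass to $+\infty$ only when $x$ is the greatest point of $X_1$, in which case $\beta$ is finite. The same holds at $-\infty$ for the least point. Pass to a further subsequence and assign the lost masses to $\nu$ at $\pm\infty$. Write $q_\tau(x)$ for $e^{\tau x}$ if $\tau$ is finite, and for $p_\tau(x)$ otherwise. Then

$$\int_{[a,b]}r(\delta(x),\tau)\,q_\tau(x)\,d\nu=0,\qquad x\in X_1. \tag{4.2}$$

Take $d\pi=\omega\,d\nu/(1+|\theta|)$, with $\omega$ read as 1 at the ends. By (4.2), $\delta$ is formal Bayes, provided $\nu$ has no atom at a finite end where $\theta$ is infinite.

Suppose then that $b$ is finite and $\beta=\infty$. For $x>x_1$ and $c\in T$, let $j_c(x)$ be the part of the integral (4.2) over $[a,c]$. The integrand changes sign at most once, from positive to negative, so $j_c\ge0$. Moreover $j_c(x)\to\nu\{b\}e^{bx}$ as $c\to b$.

Each $j_c$ is integrable over $x>x_1$, being at most $C_c(1+|\delta|)e^{cx}$. By unbiasedness, for $c<c'$,

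$$\int_{x>x_1}(j_{c'}-j_c)\,d\psi=-\int_{(c,c']}\int_{x\le x_1}r\,e^{\tau x}\,d\psi\,d\nu\le\int_Te^{\tau x_1}d\nu\int_{x\le x_1}(1+|\delta|)e^{c(x-x_1)}d\psi.$$

The last bound is finite and free of $c'$. Fatou's lemma gives $\nu\{b\}\int_{x>x_1}e^{bx}d\psi<\infty$, and so $\nu\{b\}=0$. ∎

**THEOREM 4.3.** *Let $\delta$ be formal Bayes. If $\beta=\infty$, assume that*

$$\sum_j 2^j/v_j=\infty,\qquad v_j=\max\{v(y):2^j\le y\le2^{j+1}\}, \tag{4.3}$$

*the sum being over all large $j$. If $\alpha=-\infty$, assume the corresponding condition there. Then $\delta$ is admissible.*

When $\delta=x$, the method of Hodges and Lehmann [10] used in [8] rests on a differential inequality for $E_\tau g$. For general $\delta$ we average $g$ against an auxiliary family $k_c$ built from the prior.⁴ The first lemma is stated for an arbitrary nondecreasing function, since it is needed in that form in section 5.

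**LEMMA 1.** *Take a formal prior with $\psi(S)>0$. Let $u$ be nondecreasing on $T$ and extended to $a,b$ by its limits. Suppose that its posterior mean $d(x)$ exists and that $E_\tau|d|<\infty$ for all $\tau\in T$. Fix $s\in S$ at which $d$ exists, and for $c\in T$ put*

$$k_c(x)=\begin{cases}\displaystyle\int_{[a,c]}[d(x)-u(\tau)]\,p_\tau(x)\,d\pi,&x>s,\\[2ex]\displaystyle\int_{(c,b]}[u(\tau)-d(x)]\,p_\tau(x)\,d\pi,&x\le s.\end{cases} \tag{4.4}$$

*The two expressions agree on $S$, and $0\le k_c\le C_c(1+|d|)p_c$. For $c<c'$,*

$$k_{c'}(x)-k_c(x)=\int_{(c,c']}[d(x)-u(\tau)]\,p_\tau(x)\,d\pi. \tag{4.5}$$

PROOF. Agreement on $S$ is the definition of $d$. On $S$, nonnegativity follows because $d(x)-u(\tau)$ is nonincreasing in $\tau$ and has posterior mean zero. Off $S$ the integrand is itself nonnegative.

In both lines of (4.4) we have $p_\tau(x)\le p_\tau(s)p_c(x)/p_c(s)$. This gives the upper bound, even with absolute values inside the integrals. Equation (4.5) follows by subtraction. ∎

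For the rest of this section take $u=\theta$ and $d=\delta$. Integrating (4.5) against 1 shows that $\Phi=\int k_c\,d\psi$ does not depend on $c$. Integrating it against $\delta$ gives

$$W(c,c'):=\int_{(c,c']}V\,d\pi=\int\delta\,(k_{c'}-k_c)\,d\psi. \tag{4.6}$$

**LEMMA 2.** *If $c<c'$ and $x<x'$ are in $S$, then $k_c(x')k_{c'}(x)\le k_c(x)k_{c'}(x')$.*

PROOF. For $t>0$ consider

$$\phi(\tau)=[\delta(x')-\theta]\,p_\tau(x')-t\,[\delta(x)-\theta]\,p_\tau(x).$$

The ratio $e^{\tau(x'-x)}[\delta(x')-\theta]/[\delta(x)-\theta]$ increases with $\tau$ where $\theta<\delta(x)$, and also where $\theta>\delta(x')$. Between these regions $\phi\ge0$. At an infinite end $\phi\le0$. Thus $\phi$ is nonpositive, nonnegative and nonpositive on three successive intervals, some possibly empty.

Since $\int\phi\,d\pi=0$, the function $c\mapsto\int_{[a,c]}\phi\,d\pi=k_c(x')-tk_c(x)$ cannot pass from a positive to a negative value. As $t$ is arbitrary, the lemma follows. ∎

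Say that $c<c'$ are *separated* if there is an upper half line $U$, containing $S_+$ and disjoint from $S_-$ up to null sets, such that

$$\int_Uk_c\,d\psi\le\Phi/8,\qquad\int_{U^c}k_{c'}\,d\psi\le\Phi/8.$$

**LEMMA 3.** *Let $g$ vanish off $S$ and satisfy $\Delta_\tau(g)\ge0$ for all $\tau$. Put $B(c)=\int gk_c\,d\psi$. Then for $c<c'$,*

$$B(c')-B(c)\ge\tfrac12\int_{(c,c']}E_\tau g^2\,d\pi. \tag{4.7}$$

*If $c_0,c_1$ are separated, $c_1,c_2$ are separated, and $B(c_0)>0$, then*

$$\frac1{B(c_0)}-\frac1{B(c_2)}\ge\frac1{9W(c_0,c_2)}. \tag{4.8}$$

PROOF. By (2.1), $E_\tau g^2\le4V(\tau)$. Hence $B$ is finite, and (4.7) follows from (4.5) and (2.1).

Write $k_i$ and $B_i$ for the values at $c_i$, and $W$ for $W(c_0,c_2)$. Since $B_0>0$, we have $\Phi>0$. Let $x\in S$. The measure $k_1d\psi$ gives mass at least $\Phi/2$ to one of $(-\infty,x]$ and $[x,\infty)$.

In the first case, let $U$ separate $c_0$ from $c_1$. The set $U\cap(-\infty,x]$ lies in $S$. It has mass at least $3\Phi/8$ under $k_1$ and at most $\Phi/8$ under $k_0$. Integrating lemma 2 over this set gives $k_0(x)\le k_1(x)/3$. In the second case the same argument gives $k_2(x)\le k_1(x)/3$.

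In either case (4.5) yields

$$k_1(x)\le\tfrac32\int_{(c_0,c_2]}|\delta(x)-\theta(\tau)|\,p_\tau(x)\,d\pi.$$

By the Schwarz inequality, $B_1^2\le\frac94W\int_{(c_0,c_2]}E_\tau g^2\,d\pi$. Therefore

$$B_1^2\le\tfrac92W(B_2-B_0),\qquad B_1\le3W.$$

If $B_2\le2B_1$, the left side of (4.8) is at least $(B_2-B_0)/(2B_1^2)\ge1/(9W)$. Otherwise it is at least $1/(2B_1)\ge1/(6W)$. ∎

**LEMMA 4.** *Let $y=\theta(c)$. Suppose that $[y-4\sigma,y+4\sigma]\subset(\alpha,\beta)$ and that $v\le\sigma^2$ on this interval. Then*

$$\int|\delta-y|\,k_c\,d\psi\le30\,\sigma\Phi.$$

PROOF. Let $\theta(c')=y+4\sigma$. On the set where $\delta>y$,

$$\frac{k_c(x)}{[\delta(x)-y]\,p_{c'}(x)}=\int_{[a,c]}\Big[1+\frac{y-\theta(\tau)}{\delta(x)-y}\Big]\frac{p_\tau(x)}{p_{c'}(x)}\,d\pi,$$

and this is nonincreasing in $x$.

By Chebyshev's inequality, $P_{c'}(2\sigma\le\delta-y\le6\sigma)\ge\frac34$. Since $k_c$ has total mass $\Phi$, the displayed ratio is at most $2\Phi/(3\sigma)$ wherever $\delta-y>6\sigma$. As $E_{c'}(\delta-y)^2\le17\sigma^2$, that region contributes at most $12\sigma\Phi$ to the integral.

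The region $\delta-y<-6\sigma$ is treated in the same way, using the second line of (4.4). The remaining region contributes at most $6\sigma\Phi$. ∎

PROOF OF THEOREM 4.3. Suppose $\Delta_\tau(g)\ge0$ for all $\tau$. We show that $g=0$.

If $\beta$ is finite, then for $\tau\in T$,

$$\int[\delta-g-\theta(\tau)]^2e^{\tau x}d\psi\le\int[\delta-\theta(\tau)]^2e^{\tau x}d\psi\le\int(\delta-\beta)^2e^{\tau x}d\psi.$$

Let $\tau\to b$. If $b=\infty$ and $S_+$ has left end point $\eta$, first divide by $e^{\tau\eta}$, so that the right side tends to $[\delta(\eta)-\beta]^2\psi\{\eta\}$. Fatou's lemma shows in every case that $g=0$ on $S_+$ and that

$$\int(\delta-g-\beta)^2p_b\,d\psi\le V(b):=\int(\delta-\beta)^2p_b\,d\psi. \tag{4.9}$$

If $\beta=\infty$, finiteness of the posterior mean forces $\psi(S_+)=0$ and $\pi\{b\}p_b=0$.

The lower end is similar, so $g$ vanishes off $S$. We may therefore assume $\psi(S)>0$. We claim that

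$$B(c)\le-\tfrac12\int_{(c,b]}\int g^2p_\tau\,d\psi\,d\pi. \tag{4.10}$$

*Case 1. $\beta<\infty$.* The quantity $\int(\beta-\delta)k_c\,d\psi$ is finite and nonnegative. By (4.6) it decreases by $W(c,c')$ when $c$ moves to $c'$. Hence $\int_{(c,b)}V\,d\pi<\infty$.

On $S$ we have $k_{c'}\to\pi\{b\}(\beta-\delta)p_b$ as $c'\to b$. If $\pi\{b\}>0$, Fatou's lemma then shows that $V(b)<\infty$, the contribution of $S_-$ being finite in any case.

By (2.1) and (4.9), for $\pi$-almost all $\tau\in(c,b]$,

$$\int g^2p_\tau\,d\psi\le2\int g(\delta-\theta)p_\tau\,d\psi,\qquad\int g^2p_\tau\,d\psi\le4V(\tau).$$

Insert the second line of (4.4) in $B(c)$. The second inequality justifies changing the order of integration, and the first gives (4.10).

*Case 2. $\beta=\infty$.* By (4.7) it suffices to show that $B$ is nowhere positive. This is clear if $\Phi=0$, so let $\Phi>0$.

The indices $j$ with $\sqrt{v_j}>10^{-4}2^j$ contribute a finite amount to (4.3). For any other large $j$, put $\sigma=\sqrt{v_j}$ and let $N$ be the integer part of $(2^j-8\sigma)/(1000\sigma)$. Then $N\ge2^j/(2000\sigma)$. Choose points $c_i$ with

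$$\theta(c_i)=2^j+4\sigma+500\,\sigma i,\qquad i=0,\dots,2N.$$

Lemma 4 applies at each of them. Consecutive points are separated, by the set where $\delta$ exceeds the average of their values of $\theta$. By (4.6) and lemma 4,

$$940\,N\sigma\Phi\le W(c_0,c_{2N})\le1060\,N\sigma\Phi. \tag{4.11}$$

Consequently

$$\sum_{i<N}\frac1{W(c_{2i},c_{2i+2})}\ge\frac{N^2}{W(c_0,c_{2N})}\ge\frac{\kappa\,2^j}{\Phi\,v_j}.$$

If $B$ were positive somewhere, then from that point on $1/B$ would be positive and nonincreasing. By (4.8) and (4.3) its total decrease would be infinite. This contradiction proves (4.10).

Finally take $c$ not an atom of $\pi$. The argument for the lower end gives $B(c)\ge\frac12\int_{[a,c]}\int g^2p_\tau\,d\psi\,d\pi$. Together with (4.10) this yields $\int_Sg^2m\,d\psi=0$. ∎

**THEOREM 4.4.** *If $\beta=\infty$, $v$ is doubling at that end, and $\int^\infty dy/v(y)<\infty$, then $\delta$ is inadmissible.*

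PROOF. The hypotheses imply that $\sum2^j/v(2^j)<\infty$ and that $v(y)\to\infty$. Let $y=\theta(\tau)$ be large, and put $q(t)=|t|\min(|t|,y)$. We first show that

$$E_\tau q(\delta-y)\ge\kappa\min[v(y),y^2]. \tag{4.12}$$

Let $D=(\delta-y)^+$. Since $t^2/q(t)$ is nondecreasing for $t>0$, the ratio $E_{\tau'}D^2/E_{\tau'}q(D)$ is nondecreasing in $\tau'$. When $\theta(\tau')=2y$, its numerator is at most $v(2y)+y^2$. Its denominator is then at least $\frac34y^2$, because $q(t)\ge yt-y^2/4$. Thus

$$E_\tau D^2\le C\,[1+v(y)/y^2]\,E_\tau q(\delta-y).$$

Where $|\delta|\le y$ we have $(\delta-y)^2\le2q(\delta-y)$. The region $\delta<-y$ contributes to the variance at most $4E_\tau(\delta^-)^2$, which is nonincreasing in $\tau$. Therefore $v(y)\le C[1+v(y)/y^2]E_\tau q(\delta-y)+C$, and (4.12) follows.

For $j\ge j_0$, with $j_0$ large, define

$$w_j=\sum_{i\ge j_0}2^{-|i-j|}\frac{2^i}{\min[v(2^i),4^i]},\qquad t_j=\sum_{i\ge j}w_i<\infty.$$

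Then $w_j\ge2^{-j}$, and the ratios $w_{j+1}/w_j$ and $t_{j+1}/t_j$ lie in $[\frac12,2]$.

Let $G$ vanish below $2^{j_0}$, equal $1/t_j-1/t_{j_0}$ at $2^j$, and be linear between these points. Its slope on $[2^j,2^{j+1}]$ is $w_j/(2^jt_jt_{j+1})$, which is at most 2. For large $y$ in that interval, $G(y)\le2/t_j$, and the slope throughout $[y/2,3y/2]$ is at least $\kappa G(y)^2/\min[v(y),y^2]$.

Put $\Gamma(\tau)=E_\tau\{(\delta-y)[G(\delta)-G(y)]\}=\operatorname{Cov}_\tau[\delta,G(\delta)]$. This is positive and continuous. By (4.12), $G(y)^2\le C\Gamma$ for large $y$. Since $G(y)=0$ for $y\le2^{j_0}$, the same bound holds for all $\tau$.

The bound on the slope gives $E_\tau[G(\delta)-G(y)]^2\le2\Gamma$. Hence $E_\tau G(\delta)^2\le C_0\Gamma$ for a fixed $C_0$. The choice $g=G(\delta)/C_0$ then has $\Delta_\tau(g)\ge\Gamma/C_0>0$ for every $\tau$. ∎

PROOF OF THEOREM 4.1. The first assertion is theorem 3.1. In case (a), condition (4.3) holds automatically. In case (b), it is equivalent to divergence of the integral. Theorems 4.2, 4.3 and 4.4 give the result. ∎

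When $\delta$ is bounded, case 1 above shows that $V\,d\pi$ is a finite measure. For $\delta=x$ and $d\pi=d\tau$ this measure is $d\theta$, the rectangular least favorable distribution of [8].

The usual unbiased estimates of tail probabilities illustrate theorem 4.1. No priority is claimed for these individual cases.

*Poisson.* Let $x$ have mean $\mu$, and let $0<t<1$ and $r\ge1$. Let $\theta$ be the probability that a Poisson variable of mean $t\mu$ is at least $r$. Then $\delta(x)$ is the probability of at least $r$ successes in $x$ trials with success probability $t$.

Take the prior $\mu^{-r}e^{t\mu}d\mu$ and $S=[r,\infty)$. The posterior is gamma with index $x-r+1$ and rate $1-t$. The posterior mean of $\theta$ is therefore the probability that $r$ successes occur before $x-r+1$ failures, which is $\delta(x)$. So $\delta$ is admissible. By the corollary in section 3, the unbiased estimate of the probability of *exactly* $r$ events is not.

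*Normal.* Let $x$ be normal with mean $\tau$ and variance 1, and let $0<\rho<1$. Under the prior $e^{(1-\rho)\tau^2/2}d\tau$ the posterior is normal with mean $x/\rho$ and variance $1/\rho$. Let $z$ be normal with mean 0 and variance $\rho/(1-\rho)$, and let $F$ be any bounded measurable function with $F(\rho t)=F(t)$. Adding variances shows that

$$\delta(x)=E\,F(x+z) \tag{4.13}$$

is the posterior mean of its own expectation.

When $F$ is the indicator of $t>0$, (4.13) is the usual unbiased estimate of a normal tail probability, and it is admissible. When $F$ is even and not constant, (4.13) is inadmissible. Thus monotonicity does not follow from the formal Bayes property, even for bounded estimates.

³ Complete class theorems of this type are due to Sacks [19]; see also [3]. We give a proof because the estimand is arbitrary and the ends of $T$ need attention.

⁴ The summation of (4.8) over blocks is modeled on the recurrence test of Nash-Williams [17].

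## 5. A class of unbiased Bayes estimates with one member for each improper prior

Consider formal priors with $\psi(S)>0$. Call such a prior *improper at $b$* if at least one of the following holds:

1. $\pi$ has infinite mass in $T$ near $b$,
2. $\psi(S_+)>0$,
3. $b$ is finite and $\pi\{b\}>0$.

Impropriety at $a$ is defined in the same way.

**THEOREM 5.1.** *For every formal prior that is improper at both ends, there is a nonconstant nondecreasing function $\theta$ on $T$ whose posterior mean $\delta_\pi$ exists and satisfies $E_\tau\delta_\pi=\theta(\tau)$ for all $\tau$. It is unique up to an additive constant and a positive factor.*

The measure $d\theta$ will be found as the invariant measure of a Markov chain on $T$.⁵ For $c,\tau\in T$ put

$$G_c(x)=\Pi((c,b]\,|\,x),\qquad F(c,\tau)=E_\tau G_c.$$

The function $G_c$ is nondecreasing in $x$ and nonincreasing in $c$.

**LEMMA 1.** *For each $c$, $F(c,\cdot)$ is the distribution function of a probability density on $T$. At each $\tau$ this density is bounded away from zero as $c$ ranges over a compact subset of $T$.*

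PROOF. We first show that the essential supremum of $G_c$ is 1. This is clear if $\psi(S_+)>0$, so suppose $\psi(S_+)=0$. For $x$ beyond a fixed point of $S$, we have $\int_{[a,c]}p_\tau(x)\,d\pi\le Ce^{cx}$.

Suppose the support of $\psi$ is unbounded above. Since $\pi$ charges finite points greater than $c$, it follows that $G_c(x)\to1$ as $x\to\infty$.

Suppose instead that the support has a finite upper end $\bar x$. Then $b=\infty$ and $\pi(c,\infty)=\infty$. As $p_\tau(\bar x)$ is nondecreasing in $\tau$, we have $\int_{(c,\infty)}p_\tau(\bar x)\,d\pi=\infty$. Thus $\bar x$ lies in $S_+$ and is not an atom. By Fatou's lemma, $G_c(x)\to1$ as $x\uparrow\bar x$.

Likewise the essential infimum of $G_c$ is 0. So $F(c,\cdot)$ increases from 0 to 1, with derivative $\operatorname{Cov}_\tau(x,G_c)$. For $c$ in a compact set, $G_c\ge\frac23$ on a fixed upper half line of positive measure, and $G_c\le\frac13$ on a fixed lower one. This bounds the covariance from below. ∎

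For a measure $\nu$ on $T$, let $\nu F$ be its image under one step of this chain.

**LEMMA 2.** *Let $\nu\ne0$ be $\sigma$-finite with $\nu F\le\nu$. Then $\nu F=\nu$. Moreover $\nu=du$ for a finite nondecreasing function $u$ whose posterior mean is unbiased.*

PROOF. If $\nu$ were infinite on a compact set, lemma 1 would make $\nu F$ infinite on every set of positive length, contrary to $\sigma$-finiteness. So we may fix $\tau_0$ and define

$$u(\tau)=\int[1_{c<\tau}-1_{c<\tau_0}]\,d\nu(c).$$

For $\tau_1<\tau_2$ we have $\int[F(c,\tau_2)-F(c,\tau_1)]\,d\nu\le\nu[\tau_1,\tau_2]<\infty$.

For $c\ge\tau_0$ the ratio $G_c/G_{\tau_0}$ is nondecreasing in $x$ where it is defined. Hence $F(c,\tau)/F(\tau_0,\tau)$ is nondecreasing in $\tau$. It follows that $F(c,\tau_1)\le\rho F(c,\tau_2)$, where $\rho=F(\tau_0,\tau_1)/F(\tau_0,\tau_2)<1$.

This, with the corresponding argument for $1-F$, gives for every $\tau$

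$$\int_{c\ge\tau_0}F(c,\tau)\,d\nu+\int_{c<\tau_0}[1-F(c,\tau)]\,d\nu<\infty.$$

The left side is the expected posterior mean of $|u|$. Therefore the posterior mean $d$ of $u$ exists and is integrable, and

$$E_\tau d=\int[F(c,\tau)-1_{c<\tau_0}]\,d\nu.$$

The function $w(\tau)=u(\tau)-E_\tau d$ has $dw=\nu-\nu F$, so it is nondecreasing. We show that $w\le0$.

Suppose $\pi$ has infinite mass near $b$. Lemma 1 of section 4 gives

$$0\le\int k_{c'}\,d\psi=\int k_c\,d\psi-\int_{(c,c']}w\,d\pi$$

for all $c'>c$. Letting $c'\to b$ shows that $w$ cannot be positive anywhere.

In the other two kinds of impropriety, the posterior charges $b$ on a set of positive measure, so $u(b)<\infty$. Then $u(b)-E_\tau d=\int[1-F(c,\tau)]\,d\nu$ is finite and decreases to zero as $\tau\to b$. Hence $w(\tau)\to0$, and again $w\le0$.

The lower end gives $w\ge0$. Thus $w=0$, which proves both assertions. ∎

PROOF OF THEOREM 5.1. By lemma 1 the chain is irreducible with respect to Lebesgue measure. Such a chain is either transient or recurrent. If it is transient, it has a $\sigma$-finite subinvariant measure that is not invariant. If it is recurrent, it has a $\sigma$-finite invariant measure, unique up to a factor [16, chapters 8 and 10].

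Lemma 2 excludes the first alternative. Applied to the invariant measure, it then supplies $\theta$.

Conversely, let $\theta$ be any nondecreasing solution, with posterior mean $\delta$. For $x\le x'$,

$$\delta(x')-\delta(x)=\int[G_c(x')-G_c(x)]\,d\theta(c),$$

and the integrand is nonnegative. Average over a coupling $x\le x'$ of $P_{\tau_1}$ and $P_{\tau_2}$, where $\tau_1<\tau_2$. This gives $\theta(\tau_2)-\theta(\tau_1)=\int[F(c,\tau_2)-F(c,\tau_1)]\,d\theta(c)$. So $d\theta$ is invariant, and uniqueness follows. ∎

**THEOREM 5.2.** *Let $\delta$ satisfy the hypotheses of theorem 4.3 and not be essentially two-valued. Then its formal prior is improper at both ends, so that $\delta$ is one of the estimates $\delta_\pi$.*

PROOF. Since $\alpha<\delta<\beta$ with positive probability, $\psi(S)>0$.

Suppose $\Phi=0$. Then (4.6) gives $\pi(T)=0$, and (4.4) gives $\pi\{a\}(\delta-\alpha)p_a=\pi\{b\}(\beta-\delta)p_b=0$ on $S$. This contradicts $m>0$. Hence $\Phi>0$.

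If $\beta=\infty$, the lower bound in (4.11) shows that $\pi(c_0,c_{2N}]\ge\kappa\Phi2^j/v_j$. By (4.3), $\pi$ has infinite mass near $b$.

Let $\beta$ be finite, and suppose the prior is not improper at $b$. Then $\pi(c,b)<\infty$, $\psi(S_+)=0$ and $\pi\{b\}(\beta-\delta)p_b=0$. The second line of (4.4) now holds for almost all $x$, and gives

$$\Phi=\int_{(c,b)}E_\tau(\theta-\delta)\,d\pi=0.$$

The interchange of integrals is justified by $E_\tau|\delta-\theta|\le2(\beta-\theta)$. This contradicts $\Phi>0$. ∎

**COROLLARY.** *Among estimates that take more than two values and satisfy $V\le C(1+|\theta|)$, the admissible unbiased ones are exactly the nonconstant affine functions of the estimates $\delta_\pi$.*

For the normal family, admissibility can also be guaranteed by a condition on the prior alone. The next theorem shows in addition that a wide range of growth rates occurs.

**THEOREM 5.3.** *Let $x$ be normal with mean $\tau$ and variance 1, and let $S$ be the whole line. Let $d\pi=f\,d\tau$, where $f>0$ has infinite integral over both half lines and*

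$$f(\tau')\le f(\tau)\,e^{A(1+|\tau'-\tau|)}$$

*for some $A$. Then $\delta=\delta_\pi$ has finite variance and is admissible. For some $L$ and all $s$,*

$$\kappa/f(s)\le\delta(s+L)-\delta(s-L)\le C/f(s). \tag{5.1}$$

PROOF. Integrating (4.4) gives $\Phi=\int\operatorname{Cov}_\tau(\delta,1_{x>s})f(\tau)\,d\tau$ for every $s$. With $\varphi$ the standard normal density, this reads

$$0<\Phi=\iint_{x\le s<x'}[\delta(x')-\delta(x)]\,R(x,x')\,dx\,dx',\qquad R(x,x')=\int\varphi(x-\tau)\varphi(x'-\tau)f(\tau)\,d\tau. \tag{5.2}$$

The kernel $R$ lies between two constant multiples of $f(\frac{x+x'}2)\,e^{-(x'-x)^2/4}$.

Restricting (5.2) to $x\in[s-2,s-1]$ and $x'\in[s+1,s+2]$ gives $\delta(s+1)-\delta(s-1)\le C/f(s)$. Adding such bounds gives the upper bound in (5.1), and also

$$|\delta(x)-\delta(\tau)|+|\delta(x)-\theta(\tau)|\le Ce^{C|x-\tau|}/f(\tau). \tag{5.3}$$

By (5.3), for large $L$ the region $x'-x>L$ contributes less than $\Phi/2$ to (5.2), uniformly in $s$. The rest contributes at most $Cf(s)[\delta(s+L)-\delta(s-L)]$. This proves (5.1).

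It also follows from (5.3) that $V\le C/f^2$ and that $k_c\,d\psi\le Ce^{-(x-c)^2/4}dx$. Hence there is a fixed $\ell$ such that $c$ and $c+\ell$ are always separated, and $W(c,c+2\ell)\le C/f(c)$.

Suppose $\Delta_\tau(g)\ge0$ for all $\tau$. Since $\sum_{i>0}f(2\ell i)=\infty$, inequality (4.8) shows that $B$ is nowhere positive. By symmetry it is nowhere negative. Then (4.7) gives $g=0$. ∎

Two questions remain open here. We expect theorem 3.1 to hold under the assumption of a monotone likelihood ratio alone. We also expect that the series in theorem 4.3 can be replaced by the integral $\int dy/v(y)$ with no doubling condition, as it can when $\delta=x$ [8].

⁵ This chain is the dual, in the sense of Siegmund [21], of Eaton's chain on the parameter space.
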